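\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Tc}{\mathcal{T}}

\begin{document}
\title{Backlog-Competitive Alpha Fair Coded Caching with Slot-by-Slot Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online coded caching over fading channels trades backlog for throughput. Destounis et al.\ gave a policy whose alpha-fair utility is within $O(1/V)$ of the optimum of a restricted class, with backlog $O(V)$. We show that, under Rayleigh fading with bounded mean gains, their queueing structure needs a backlog exponential in the number $K$ of users to sustain a constant rate per user.

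We keep their model (decentralized placement, large files, distinct requests, channels i.i.d.\ over slots) and consider all policies whose receivers decode slot by slot using their caches. Our policy holds exactly $W$ files' worth of undelivered data per user and needs no channel statistics. If any such policy on the same physical layer has rates $r_k$ and mean backlogs $B_k$, ours achieves at least the utility of the rates $r_k[1-B_k/(2W)]^+$, for every $K$.

Under Rayleigh fading, and with a known code that serves each user at its own rate, we prove more. A finite window strictly exceeds the earlier optimum for every $K\ge2$. For large $K$, mean gains in a fixed range and $K\le W\le e^K$, the per-user utility gain of opportunistic scheduling is $\Theta(\sqrt{(\ln W)/K})$, both for our policy and for the best slot-by-slot policy. For identical users this gain saturates at $\ln W\sim KH(m)$, where $H(m)$ is the binary entropy of the cached fraction.
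\end{abstract}

\section{Introduction}
Video delivery to many wireless users can draw on two gains. \emph{Coded caching} \cite{man14,man15} makes one transmission useful to many receivers, and \emph{opportunistic scheduling} \cite{stolyar} serves receivers while their channels are strong. To obtain both, the base station must have data on hand that suits the set of users who happen to be strong. There are exponentially many such sets, so the amount of waiting data is a central concern.

Destounis, Kobayashi, Paschos and Ghorbel \cite{dkpg} combined the two gains by keeping one queue of codewords for each subset of users. Their main result \cite[Theorem 6]{dkpg} is a policy with a parameter $V$ such that
\begin{equation}\label{eq:old}
\text{utility}\ge U^{CC}-O(1/V),\qquad \text{backlog}=O(V).
\end{equation}
Here $U^{CC}$ is the best alpha-fair utility when both placement and delivery follow \cite{man15}. This statement does not track the number of users $K$, and it does not compare the backlog with that of other policies. We therefore ask: \emph{how much utility can a given backlog buy, and can one online policy obtain it in systems of every size?}

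We answer these questions in the model of \cite{dkpg}, for policies whose receivers decode in each slot from that slot's signal and their caches. Our contributions are the following.
\begin{itemize}
\item[1)] We give a policy with backlog exactly $W$ per user, and compare it with every policy on the same physical layer (Theorem~\ref{th:main}). Against a competitor with mean backlog $B$ per user, the choice $W=B/(2\epsilon)$ loses no more utility than scaling the competitor's rates by $1-\epsilon$. This factor does not depend on $K$, the cache size, the power, the fading law or $\alpha$.
\item[2)] This guarantee implies \eqref{eq:old}. Under Rayleigh fading with $K\ge2$, adding the code of \cite{tuncel} removes the gap altogether: a finite window exceeds $U^{CC}$ (Theorem~\ref{th:cc}).
\item[3)] Under Rayleigh fading, every controller of the queues of \cite{dkpg} has sum rate $O(\ln(K\hat B))$ at total backlog $\hat B\geq 2$ (Theorem~\ref{th:log}). Our policy has sum rate linear in $K$ with a constant window.
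\item[4)] For many Rayleigh users with mean gains in a fixed range, we determine the order of the opportunistic gain as a function of backlog. For identical users we find the exact backlog exponent at which it saturates (Theorem~\ref{th:many}). The converses allow arbitrary codes within a slot.
\end{itemize}

\subsection{Related work}
The extended version \cite{dgpk} of \cite{dkpg} keeps the same queues and benchmark. Ghorbel et al.\ \cite{ghorbel} and Combes et al.\ \cite{combes} select users after observing the channel and run a complete delivery for them within the slot. They already obtain a sum rate linear in $K$, and \cite{combes} optimizes utility among such selection schemes. Saeedi Bidokhti et al.\ \cite{bwye} queue uncoded sub-files and serve the strongest users at their individual rates, using Tuncel's code \cite{tuncel}. We borrow both of these ideas. Their analysis treats symmetric channels and centralized placement, with the horizon tending to infinity at fixed $K$. These works do not give the best utility attainable at a prescribed backlog.

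For general stochastic networks, the order in $V$ of \eqref{eq:old} has been improved under further conditions \cite{neely06,huangneely,lifo}. A vanishing gap with bounded queues is possible when link capacities are fixed \cite{yuneely}. The constants in these bounds depend on the network, and any controller applied to the network of \cite{dkpg} remains subject to Theorem~\ref{th:log}.

Our policy uses the gradient weights of \cite{stolyar}. It minimizes a quadratic drift including its second-order term, as Liu, Tan and Xu \cite{lyapopt} do for finite-time minimax bounds. It runs a closed network, for which Kanoria and Qian \cite{mirror} proved gaps inversely proportional to the population. Bounding an online optimum through the independence of its state from the current arrival is familiar from online matching \cite{ppsw,kessel}. The new element is a weighting of the queues under which the second-order drift term is bounded by the competitor's own backlog. This is what removes the dimension from the guarantee.

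\section{System Model and Problem Formulation}
A base station serves users $[K]=\{1,\dots,K\}$, each with an unlimited supply of requests.

\subsection{Fair file delivery}
A vector $r$ of delivery rates, in files per slot, has utility $U(r)=\sum_kg(r_k)$. As in \cite{dkpg}, $g$ is the alpha-fair function \cite{mowalrand} with parameters $\alpha\in[0,\infty)$ and $d>0$:
\[
g(x)=\begin{cases}(d+x)^{1-\alpha}/(1-\alpha),&\alpha\ne1,\\ \ln(1+x/d),&\alpha=1.\end{cases}
\]
On $[0,\infty)$ it is concave, $g'>0$, and $g'$ and $g''$ are bounded.

\subsection{Transmission model}
We use the idealizations of \cite{dkpg} throughout. Requests are for distinct files. Files are large, so data is divisible and sub-files have their expected sizes. Slots are long, so capacity is achieved without error.

\textbf{Caching model.} Each user independently caches a random fraction $m\in(0,1)$ of every $F$-bit file \cite{man15}. We measure data in units of $(1-m)F$ bits, the uncached part of one file. For $k\in J\subseteq[K]$, \emph{class} $(k,J)$ consists of the bits requested by $k$ and cached exactly at $J\setminus\{k\}$. Put
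\[
\rho_J=m^{|J|}(1-m)^{K-|J|},\qquad \pi_J=\rho_J/m .
\]
Then $\rho$ is a probability law on subsets of $[K]$. A file requested by $k$ has $\pi_J$ units in class $(k,J)$, and $\sum_{J\ni k}\pi_J=1$.

\textbf{Downlink channel model.} A slot has $T_{\rm slot}$ channel uses. In slot $t$, user $k$ receives $\sqrt{h_k(t)}\,x$ plus unit complex Gaussian noise, where $x$ has power at most $P$. The gains $h(t)\in(0,\infty)^K$ are i.i.d.\ over slots and are revealed at the start of each slot. A link of gain $s$ carries
\[
c(s)=\eta\ln(1+Ps),\qquad \eta=\frac{T_{\rm slot}}{(1-m)F\ln2},
\]
units per slot, and we assume $\E c(h_k)^2<\infty$. \emph{Rayleigh fading} means that the $h_k$ are independent exponentials with means $\gamma_k$. This is the case studied in \cite{dkpg}; we assume it only where stated. We write
\[
h_I=\min_{k\in I}h_k,\qquad S_s=\{k:h_k>s\}.
\]

\subsection{Code-constrained rate region}
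Let $\Gamma(h)$ be the capacity region for independent multicast messages, with rate $R_I$ for each nonempty $I\subseteq[K]$. By \cite[Theorem 1]{dkpg}, superposition coding achieves it. Order $h_1\ge\dots\ge h_K$ and put $\tilde R_k=\sum_{\max I=k}R_I$. The required cumulative powers satisfy $z_0=0$ and
\[
z_k+1/h_k=e^{\tilde R_k/\eta}(z_{k-1}+1/h_k).
\]
Solving for $z_K$ shows that $R\ge0$ lies in $\Gamma(h)$ if and only if
\begin{equation}\label{eq:gamma}
\int_0^\infty\Big[\exp\Big(\frac1\eta\sum_{I:\,h_I<1/u}R_I\Big)-1\Big]du\le P .
\end{equation}

The policies of \cite{dkpg} combine one file from each user of a group $D$. This creates $b_{D,I}=m^{|I|-1}(1-m)^{|D|-|I|}$ units of XOR codewords for each nonempty $I\subseteq D$.\footnote{This value follows from the sub-file sizes; the exponents printed in \cite{dkpg} differ. We also omit their cap on $\sigma_D$, which can only increase $U^{CC}$.} The codewords wait in a queue indexed by $I$ and can be sent from the next slot on. By \cite[Theorem 5]{dkpg}, the resulting region $\Lambda^{CC}$ consists of the $r\ge0$ for which some $\sigma\ge0$ and $R(h)\in\Gamma(h)$ satisfy
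\begin{equation}\label{eq:lcc}
r_k\le\sum_{D\ni k}\sigma_D,\qquad \sum_{D\supseteq I}b_{D,I}\sigma_D\le\E R_I(h)
\end{equation}
for all $k$ and $I$. This region is compact, and $U^{CC}=\max_{\Lambda^{CC}}U$.

\section{Broadcasting with Cached Side Information}
Consider one slot, with an independent message of size $\mu_{k,J}$ for each class $(k,J)$. User $k$ must decode this message, and the other users in $J$ know it. Let $\Cc(h)$ be the capacity region of this problem over all codes. Every $\mu\in\Cc(h)$ satisfies $\sum_J\mu_{k,J}\le c(h_k)$.

\begin{definition}[Physical layer]
A physical layer is a measurable map $h\mapsto\Ac(h)\subseteq\Cc(h)$ whose values are nonempty, compact, convex and closed under decreasing coordinates towards zero.
\end{definition}

Besides $\Cc$ itself, we use two explicit physical layers.

\textbf{XOR with superposition.} This is the layer of \cite{dkpg}. A codeword for $I$ can carry, for each $k\in I$, bits from any class $(k,J)$ with $J\supseteq I$. Thus $\Ac^X(h)$ consists of the $\mu$ for which some $y\ge0$ and $R\in\Gamma(h)$ satisfy
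\begin{equation}\label{eq:ax}
\mu_{k,J}=\sum_{I:\,k\in I\subseteq J}y_{k,I,J},\qquad\sum_{J\supseteq I}y_{k,I,J}\le R_I .
\end{equation}

\textbf{Individual rates.} Let $\Tc_I(h)$ consist of the $\mu\ge0$ supported on the classes with $k\in I\subseteq J$ and satisfying $\sum_J\mu_{k,J}\le c(h_k)$ for all $k$. These rates are achieved by one Gaussian codebook indexed by the tuple of messages \cite{tuncel,bwye}, since each user in $I$ knows every index except its own. Let $\Ac^+(h)$ be the convex hull of $\Ac^X(h)$ and all the $\Tc_I(h)$.

Our converses need only the following outer bound on $\Cc(h)$. For weights $w\ge0$, write $w(S)=\sum_{k\in S}w_k$.

\begin{lemma}\label{lem:outer}
For every $\mu\in\Cc(h)$, $w\ge0$ and family $\Gc$ of subsets of $[K]$,
\[
\sum_{J\in\Gc}\sum_{k\in J}w_k\mu_{k,J}\le\int_0^\infty\max_{J\in\Gc}w(J\cap S_s)\,dc(s),
\]
where an empty maximum is zero.
\end{lemma}
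\begin{proof}
See Appendix~\ref{app:outer}.
\end{proof}

\section{Proposed Online Delivery Scheme}
We first define the policies with which we compete, then bound their backlog from below, and finally state our policy.

\subsection{Solution plan}
Let $Q_{k,J}(t)$ be the admitted but undelivered data of class $(k,J)$. In slot $t$, a policy delivers $\mu(t)\in\Ac(h(t))$ with $\mu(t)\le Q(t)$, and admits $a_k(t)\ge0$ files for user $k$.\footnote{A fraction of a file means that fraction of each of its classes. Admitting only whole files requires holding at most one more file per user.} As in \cite{dkpg}, admitted data cannot be served in the same slot:
\begin{equation}\label{eq:queue}
Q_{k,J}(t+1)=Q_{k,J}(t)-\mu_{k,J}(t)+\pi_Ja_k(t).
\end{equation}

\begin{definition}[Slot-by-slot policies $\Pi(\Ac)$]
Such a policy starts from a fixed $Q(0)$ and follows \eqref{eq:queue}. Its decisions may use the fading law, the past and present gains, and independent randomness. Its rates and mean backlogs are
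\begin{align*}
r_k&=\liminf_{T\to\infty}\frac1T\sum_{t<T}\E a_k(t),\\
B_k&=\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_{J\ni k}\E Q_{k,J}(t),
\end{align*}
and we require $B_k<\infty$ for all $k$.
\end{definition}

Every stable policy of \cite{dkpg} belongs to $\Pi(\Ac^X)$. Its undelivered data for user $k$ sits in the user queue of $k$ and in the codeword queues $I\ni k$. The largest class, $\Pi(\Cc)$, allows any code within a slot. It excludes codes that span slots and the later use of overheard data.

\subsection{Feasible Region}
A \emph{static rule with rate $r$} is a measurable choice $\phi(h)\in\Ac(h)$ such that $\E\phi_{k,J}=\pi_Jr_k$ for all classes. Its \emph{burstiness} for user $k$ is the finite quantity
\[
\chi_k=\sum_{J\ni k}\frac{\E\phi_{k,J}(h)^2}{\pi_J}.
\]
This is large when small classes are served rarely and in bulk. A policy with small backlog cannot behave in that way.

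\begin{lemma}\label{lem:static}
Let a policy in $\Pi(\Ac)$ have rates $r$ and mean backlogs $B$. For every $\vartheta\in(0,1)$ there is a static rule for $\Ac$ with rate $\vartheta r$ and $\chi_k\le r_kB_k$ for all $k$.
\end{lemma}
\begin{proof}
Put $\bar Q^T=\frac1T\sum_{t<T}\E Q(t)$ and
\[
\phi^T(h)=\frac1T\sum_{t<T}\E[\mu(t)\mid h(t)=h].
\]
By convexity, $\phi^T(h)\in\Ac(h)$ almost surely. Since $\mu(t)\le Q(t)$ and $Q(t)$ is independent of $h(t)$, we also have $\phi^T(h)\le\bar Q^T$. Summing \eqref{eq:queue} gives
\[
\E\phi^T_{k,J}\ge\frac{\pi_J}T\sum_{t<T}\E a_k(t)-\frac{\E Q_{k,J}(T)}T .
\]
As the $B_k$ are finite, $\E Q(T)$ is bounded along some sequence $T\to\infty$. Also $r_k\le B_k$ by \eqref{eq:queue}. For a large $T$ in this sequence, therefore,
\[
\E\phi^T_{k,J}\ge\vartheta\pi_Jr_k,\qquad \vartheta r_k\sum_J\bar Q^T_{k,J}\le r_kB_k
\]
for all classes. Scale each coordinate of $\phi^T$ down by a constant to obtain $\phi$ with $\E\phi_{k,J}=\vartheta\pi_Jr_k$. Then
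\[
\chi_k\le\sum_J\bar Q^T_{k,J}\,\frac{\E\phi_{k,J}}{\pi_J}=\vartheta r_k\sum_J\bar Q^T_{k,J}\le r_kB_k.\qedhere
\]
\end{proof}

\subsection{Scheduling and Admission Control}
The \emph{window policy} has one parameter $W>0$ and starts from $Q_{k,J}(0)=\pi_JW$. Let $\bar a(t)=\frac1t\sum_{s<t}a(s)$, with $\bar a(0)=0$, and let $w_k(t)=g'(\bar a_k(t))$. In slot $t$ the policy transmits
\begin{equation}\label{eq:policy}
\mu(t)=\operatorname*{argmin}_{\mu\in\Ac(h(t))}\sum_kw_k(t)\sum_{J\ni k}\frac{(Q_{k,J}(t)-\mu_{k,J})^2}{\pi_J}.
\end{equation}
It then admits as much as it has delivered:
\begin{equation}\label{eq:admit}
a_k(t)=\sum_{J\ni k}\mu_{k,J}(t).
\end{equation}

The minimizer is unique by strict convexity. It satisfies $\mu(t)\le Q(t)$, since truncating $\mu$ at $Q(t)$ would otherwise improve it. By \eqref{eq:admit}, $\sum_JQ_{k,J}(t)=W$ at all times.

Each queue is served in order of arrival. The number of unfinished files is then bounded, so $\bar a_k(t)$ differs by $O(1/t)$ from the number of files completed per slot. The utility of the policy is
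\[
U_W=\liminf_{t\to\infty}U(\bar a(t)).
\]

\subsection{Example}
Take $\Ac^X$ with $K=2$, $m=1/2$ and $W=2$, so that all four queues initially hold one unit. Suppose $c(h_1)=c(h_2)=1$. Rule \eqref{eq:policy} gives $3/5$ of the first slot to the XOR of classes $(1,\{1,2\})$ and $(2,\{1,2\})$, and $1/5$ to each private class. Each user receives, and then admits, $4/5$ of a file. A linear max-weight rule would spend the whole slot on the XOR.

\section{Performance Analysis}
Our main result compares the window policy with every slot-by-slot policy. All bounds on $U_W$ hold almost surely.

\begin{theorem}\label{th:main}
Fix any physical layer $\Ac$ and any $W>0$. The gains may be dependent across users. Under the window policy, each user's backlog equals $W$ in every slot. Moreover, for every policy in $\Pi(\Ac)$ with rates $r$ and mean backlogs $B$,
\begin{equation}\label{eq:main}
U_W\ge\sum_{k=1}^Kg\Big(r_k\Big[1-\frac{B_k}{2W}\Big]^+\Big),
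\end{equation}
and for every static rule for $\Ac$ with rate $r$ and burstiness $\chi$,
\begin{equation}\label{eq:oracle}
U_W\ge\sum_{k=1}^Kg\Big(\Big[r_k-\frac{\chi_k}{2W}\Big]^+\Big).
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:main}, uses the Lyapunov functions $\frac12\sum_JQ_{k,J}^2/\pi_J$. With these weights, the first-order drift of a static rule depends on a user's $2^{K-1}$ queues only through their sum $W$. The second-order drift is $\chi_k/2$, which Lemma~\ref{lem:static} controls.

We next compare with the benchmark of \eqref{eq:old}.

\begin{theorem}\label{th:cc}
Fix the system parameters.
\begin{itemize}
\item[(i)] If $\Ac\supseteq\Ac^X$, then $U_W\ge U^{CC}-O(1/W)$.
\item[(ii)] If $\Ac\supseteq\Ac^+$, $K\ge2$ and the fading is Rayleigh, there is a finite $W_0$ such that $U_W>U^{CC}$ for all $W\ge W_0$.
\end{itemize}
\end{theorem}

Part (i) recovers \eqref{eq:old}. Part (ii) holds for all mean gains and all $\alpha$, with $W_0$ depending on the system. The proof is in Appendix~\ref{app:cc}. The next result shows the cost of forming codewords before the channel is known.

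\begin{theorem}\label{th:log}
Assume Rayleigh fading with $\gamma_k\le\gamma_+$, and let $\kappa=\eta P\gamma_+$. Consider any controller of the codeword queues of \cite{dkpg} whose time-average expected total codeword backlog is at most $\hat B$. Its mean sum delivery rate is at most
\[
\kappa\big[1+\ln(1+K\hat B/\kappa)\big].
\]
\end{theorem}
\begin{proof}
Let $\hat Q_I$ be the content of codeword queue $I$ at the start of a slot, and let $R_I\le\hat Q_I$ be the amount sent. The slot delivers at most $\sum_I|I|R_I$. By \eqref{eq:gamma} and $e^x-1\ge x$, we have $\sum_IR_I/h_I\le\eta P$.

Fix $s\ge0$. The sets with $|I|h_I\le\gamma_+s$ therefore contribute at most $\kappa s$. For each $I$, the opposite event has probability at most $e^{-s}$ and is independent of $\hat Q_I$. Hence
\[
\E\sum_I|I|R_I\le\kappa s+Ke^{-s}\sum_I\E\hat Q_I .
\]
Average over time and take $s=\ln(1+K\hat B/\kappa)$.
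\end{proof}

A constant rate per user thus forces $\hat B=e^{\Omega(K)}$ in \cite{dkpg}, however $V$ is chosen. The physical layer is not the cause. Fix $s>0$ and, as in the threshold schemes of \cite{ghorbel,combes}, give a fraction $\rho_J$ of the slot to an XOR for $J\cap S_s$. This is the static rule
\[
\phi_{k,J}=\rho_Jc(s)\one\{h_k>s\}
\]
for $\Ac^X$. It has $r_k=mc(s)e^{-s/\gamma_k}$ and $\chi_k=mc(s)r_k$. By \eqref{eq:oracle}, the window $W=mc(s)$ attains the utility of $r/2$ for every $K$.

Finally, we determine what a larger backlog buys. Let $U_W^*$ be the supremum of $U(r)$ over policies in $\Pi(\Cc)$ with $\sum_kB_k\le KW$. Put
\[
u_0=\frac1K\sum_kg\big(m\,\E c(h_k)\big).
\]
This is the per-user utility of the rule that gives $\Tc_J$ the fraction $\rho_J$ of every slot, whatever the gains. Let $H$ be the binary entropy in nats.

\begin{theorem}\label{th:many}
Assume Rayleigh fading with $0<\gamma_-\le\gamma_k\le\gamma_+$, and run the window policy with $\Ac\supseteq\Ac^+$. There are constants $C$ and $K_0$, depending only on $m,\alpha,d,P,\eta,\gamma_\pm$, such that the following hold.
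\begin{itemize}
\item[(i)] For all $K$ and $W$, $U_W/K\ge u_0-C/W$.
\item[(ii)] For $K\ge K_0$ and $K\le W\le e^K$,
\[
\frac{U_W}K\ge u_0+\frac1C\sqrt{\frac{\ln W}K},\quad\frac{U^*_W}K\le u_0+C\sqrt{\frac{\ln W}K}.
\]
\item[(iii)] Suppose all $\gamma_k=\gamma$. Put $\tau=\gamma\ln(1/m)$ and $r_\infty=\E[c(h_1)\one\{h_1>\tau\}]$. As $K\to\infty$, we have $\sup_WU_W^*/K\le g(r_\infty)+o(1)$. For $W=e^{\beta K}$,
\begin{align*}
\liminf U_W/K&\ge g(r_\infty)&&\text{if }\beta>H(m),\\
\limsup U^*_W/K&<g(r_\infty)&&\text{if }\beta<H(m).
\end{align*}
\end{itemize}
\end{theorem}

Since $U_W^*$ is nondecreasing in $W$, no slot-by-slot policy with subexponential backlog exceeds $u_0+o(1)$ per user. A constant window already comes within $C/W$ of this value. A nonvanishing opportunistic gain on top of the caching gain requires exponential backlog. The rate $r_\infty$ comes from serving the strongest fraction $m$ of the users, as in \cite{bwye}, and part (iii) gives its exact cost in backlog exponent. The proof is in Appendix~\ref{app:many}.

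\section{Numerical Examples}
We evaluate the proved bounds for $m=0.6$, $P=10$ and $T_{\rm slot}/F=0.1$, the values used in \cite{dkpg}, under Rayleigh fading with all $\gamma_k=1$. The target is the utility of $0.38$ files per slot per user. It is feasible in $\Lambda^{CC}$: taking $R_I=c(\tau)\one\{S_\tau=I\}$ in \eqref{eq:lcc} allows $\sigma_{[K]}=mc(\tau)>0.39$.

The static rule $\phi_{k,J}=\rho_Jc(h_k)$ for $\Ac^+$ has $r_k>0.435$. Since $\ln^2(1+x)\le x$, it has $\chi_k\le m^2\eta^2P<0.47$. By \eqref{eq:oracle}, $W=5$ meets the target for every $K$. By concavity, any policy that meets the target has sum rate at least $0.38K$, so Theorem~\ref{th:log} bounds the backlog of codeword queues from below. Table~\ref{tab} compares the two.

\begin{table}[ht]
\caption{Total backlog at the target utility, in units of $(1-m)F$ bits.}
\label{tab}
\centering
\begin{tabular}{c|c|c}\hline
$K$&Window policy with $\Ac^+$&Codeword queues of \cite{dkpg}\\ \hline
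200&1000&$\ge9\times10^{6}$\\
300&1500&$\ge2\times10^{11}$\\
400&2000&$\ge6\times10^{15}$\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}
With decentralized placement and slot-by-slot decoding, one window policy approximates the best utility at every backlog, with a factor independent of the system. The guarantee is for long-run averages. As in \cite{dkpg}, it measures backlog by total queue length, which is not a deadline for individual files. The policy keeps $K2^{K-1}$ queues and solves a convex program in each slot, so its computation remains exponential in $K$. We leave open whether coding across slots can lower the exponent $H(m)$.

\appendices
\section{Proof of Lemma \ref{lem:outer}}\label{app:outer}
It suffices to treat an achievable $\mu$. Take codes of length $n$ with vanishing error and input $X$, and let $Y_s$ be the output of a link of gain $s$. Let $M_J$ collect the messages of the classes $(k,J)$, $k\in J$, and let $M_0$ collect all $M_J$ with $J\notin\Gc$. Order $\Gc$ arbitrarily. With mutual information $\mathsf I$ in nats, define
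\[
f_J(s)=\frac\eta n\,\mathsf I\big(M_J;Y_s\mid M_0,(M_{J'})_{J'<J}\big),\qquad J\in\Gc .
\]
Then $f_J(0)=0$, and $f_J$ is nondecreasing because a weaker link is a degraded version of a stronger one. By the chain rule, $f=\sum_Jf_J$ satisfies $f(s)\le\frac\eta n\mathsf I(X;Y_s)\le c(s)$.

User $k$ wants or knows exactly the messages in $(M_J)_{J\ni k}$. Fano's inequality and the independence of the messages give
\begin{align*}
\sum_{J\in\Gc,\,J\ni k}\mu_{k,J}-o(1)&\le\frac\eta n\,\mathsf I\big((M_J)_{J\in\Gc,J\ni k};Y_{h_k}\mid M_0\big)\\
&\le\sum_{J\in\Gc,\,J\ni k}f_J(h_k).
\end{align*}
The second step uses the chain rule and the fact that conditioning on further independent messages cannot decrease a term.

Let $s_1<\dots<s_p$ be the distinct gains, and let $s_0=0$. Put $\omega_i=\max_{J\in\Gc}w(J\cap S_{s_{i-1}})$. This sequence is nonincreasing, and $\omega_{p+1}=0$. Hence
\begin{align*}
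&\sum_{J\in\Gc}\sum_{k\in J}w_kf_J(h_k)\\
&\quad=\sum_{J\in\Gc}\sum_{i=1}^pw(J\cap S_{s_{i-1}})\,[f_J(s_i)-f_J(s_{i-1})]\\
&\quad\le\sum_{i=1}^p\omega_i[f(s_i)-f(s_{i-1})]=\sum_{i=1}^p(\omega_i-\omega_{i+1})f(s_i).
\end{align*}
Replacing $f$ by its upper bound $c$ turns the last sum into the stated integral. Let $n\to\infty$.\hfill$\square$

\section{Proof of Theorem \ref{th:main}}\label{app:main}
We prove \eqref{eq:oracle}. Then \eqref{eq:main} follows from Lemma~\ref{lem:static} by letting $\vartheta\uparrow1$ along a sequence. Let $\phi$ be the static rule and put $x_k=r_k-\chi_k/(2W)$. We may assume $x\ge0$: if $x_k<0$, set all coordinates $\phi_{k,J}$ of that user to zero.

\textbf{Drift.} Define
\begin{align*}
L_k(t)&=\frac12\sum_{J\ni k}\frac{Q_{k,J}(t)^2}{\pi_J},\\
\Phi_{k,t}(\mu)&=\sum_{J\ni k}\frac{Q_{k,J}(t)\mu_{k,J}-\mu_{k,J}^2/2}{\pi_J},
\end{align*}
and let $\Delta_k(t)=L_k(t+1)-L_k(t)$. Expand the square in \eqref{eq:queue}, using $\sum_{J\ni k}\pi_J=1$ and $\sum_J(Q_{k,J}-\mu_{k,J})=W-a_k$. This gives
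\begin{equation}\label{eq:drift}
\Delta_k(t)=-\Phi_{k,t}(\mu(t))+Wa_k(t)-a_k(t)^2/2 .
\end{equation}
Rule \eqref{eq:policy} maximizes $\sum_kw_k(t)\Phi_{k,t}$ over $\Ac(h(t))$, which contains $\phi(h(t))$. Let $\mathcal F_t$ be the history before slot $t$. It determines $Q(t)$ and $w(t)$ and is independent of $h(t)$, so
\[
\E[\Phi_{k,t}(\phi(h(t)))\mid\mathcal F_t]=r_k\sum_JQ_{k,J}(t)-\frac{\chi_k}2=Wx_k .
\]
Together with \eqref{eq:drift}, this shows that
\[
Z_t=w(t)\cdot\big(a(t)-x-\Delta(t)/W\big)
\]
has $\E[Z_t\mid\mathcal F_t]\ge0$. The variables $w(t)$, $a(t)$ and $L(t)$ are uniformly bounded, and hence so is $Z_t$. The strong law for bounded martingale differences gives
\begin{equation}\label{eq:slln}
\liminf_{T\to\infty}\frac1T\sum_{t<T}Z_t\ge0\quad\text{almost surely.}
\end{equation}

\textbf{Utility.} Since $\bar a(t+1)-\bar a(t)=(a(t)-\bar a(t))/(t+1)$ and $g''$ is bounded, there is a constant $C'$ such that
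\begin{align*}
&(t+1)U(\bar a(t+1))-tU(\bar a(t))\\
&\quad\ge U(\bar a(t))+w(t)\cdot(a(t)-\bar a(t))-C'/(t+1)\\
&\quad\ge U(x)+w(t)\cdot(a(t)-x)-C'/(t+1).
\end{align*}
The last step uses concavity and $w(t)=\nabla U(\bar a(t))$. Summing over $t<T$ yields
\begin{align*}
U(\bar a(T))\ge U(x)&+\frac1T\sum_{t<T}Z_t+\frac1{WT}\sum_{t<T}w(t)\cdot\Delta(t)\\
&-O\big((\ln T)/T\big).
\end{align*}
Now $L$ is bounded and $w(t)-w(t-1)=O(1/t)$. Summation by parts therefore gives $\sum_{t<T}w(t)\cdot\Delta(t)=O(\ln T)$. By \eqref{eq:slln}, $U_W\ge U(x)$.\hfill$\square$

\section{Proof of Theorem \ref{th:cc}}\label{app:cc}
\subsection{Part (i)}
Let $(r^*,\sigma,R)$ attain $U^{CC}$. The first inequality of \eqref{eq:lcc} is tight because $g$ is increasing. Scale each $R_I$ down so that the second is tight as well. For $k\in I\subseteq J$, put
\begin{equation}\label{eq:y}
y_{k,I,J}(h)=\frac{R_I(h)}{\E R_I}\;\pi_J\sum_{D:\,D\cap J=I}\sigma_D,
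\end{equation}
with $y_{k,I,J}=0$ if $\E R_I=0$. For $\emptyset\ne I\subseteq D$ we have $\sum_{J:\,J\cap D=I}\pi_J=b_{D,I}$. Hence $\sum_Jy_{k,I,J}=R_I$ almost surely, and \eqref{eq:ax} defines $\phi^*(h)\in\Ac^X(h)$ with
\[
\E\phi^*_{k,J}=\pi_J\sum_{D\ni k}\sigma_D=\pi_Jr_k^* .
\]
Applying \eqref{eq:oracle} to $\phi^*$ gives $U_W\ge U^{CC}-g'(0)\sum_k\chi_k/(2W)$.

\subsection{Part (ii)}
By \eqref{eq:oracle}, it suffices to find a static rule for $\Ac^+$ with utility above $U^{CC}$. Suppose there is none. Then $(r^*,\phi^*)$ maximizes $U(r)$ over $r\ge0$ and selections $\phi$ of $\Ac^+$, subject to $\pi_Jr_k\le\E\phi_{k,J}$.

This convex program is strictly feasible, so it has multipliers $q_{k,J}\ge0$. They satisfy
\begin{equation}\label{eq:kkt}
0<g'(r_k^*)\le\sum_{J\ni k}\pi_Jq_{k,J},
\end{equation}
with equality on the right if $r_k^*>0$. Also, $\phi^*(h)$ maximizes $q\cdot\mu$ over $\Ac^+(h)$ for almost every $h$. Define
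\[
\hat q_{k,I}=\max_{J\supseteq I}q_{k,J},\quad\theta_I=\sum_{k\in I}\hat q_{k,I},\quad\theta=\max_I\theta_I>0 .
\]
The maximum of $q\cdot\mu$ over $\Ac^X(h)$ is $\Theta(h)=\max_{R'\in\Gamma(h)}\sum_I\theta_IR'_I$. Since $\phi^*(h)\in\Ac^X(h)$, almost surely $R(h)$ attains $\Theta(h)$ and
\begin{equation}\label{eq:slack}
y_{k,I,J}(h)>0\ \Longrightarrow\ q_{k,J}=\hat q_{k,I}.
\end{equation}
Comparison with $\Tc_I(h)$ also gives
\begin{equation}\label{eq:nogain}
\Theta(h)\ge\sum_{k\in I}\hat q_{k,I}\,c(h_k)\quad\text{for all }I .
\end{equation}
Both sides are continuous and $h$ has full support, so \eqref{eq:nogain} holds for every $h\in(0,\infty)^K$. Call user $k$ \emph{critical} if $\theta_{\{k\}}=\theta$.

\textbf{Step 1: if $\theta_I=\theta$, $k\in I$ and $\hat q_{k,I}>0$, then $k$ is critical.} Suppose not, and choose $\epsilon>0$ with $(1+\epsilon)\theta_{\{k\}}\le\theta$. Take $h_k=1+\epsilon$ and all other gains equal to $1$. If the message for $\{k\}$ gets power $z$, the weighted rate is at most
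\[
\eta\theta_{\{k\}}\ln(1+(1+\epsilon)z)+\eta\theta\ln\frac{1+P}{1+z}\le\theta c(1).
\]
The right side of \eqref{eq:nogain} exceeds $\theta c(1)$, a contradiction. In particular a critical user exists. Fix one and call it $k$.

\textbf{Step 2: $r_k^*>0$, and $q_{k,J}=\theta$ for all $J\ni k$.} Suppose $R_I(h)>0$ and $h_I\le h_k$. Moving this rate to $\{k\}$ does not increase the power in \eqref{eq:gamma}, and strictly reduces it if $h_I<h_k$. Since $R(h)$ is optimal, almost surely
\begin{equation}\label{eq:exchange}
R_I(h)>0,\ h_I\le h_k\ \Longrightarrow\ \theta_I=\theta,\ h_I=h_k .
\end{equation}
So when $h_k$ is the strictly largest gain, only $\{k\}$ has positive rate. Thus $\E R_{\{k\}}>0$, and tightness in \eqref{eq:lcc} gives $r_k^*>0$.

Now fix $J\ni k$. Since $\E\phi^*_{k,J}>0$, some $I$ with $k\in I\subseteq J$ has $y_{k,I,J}>0$ with positive probability. On that event, \eqref{eq:exchange} gives $\theta_I=\theta$ and makes $k$ the weakest member of $I$. The same would apply to any other critical member of $I$. Gains are almost surely distinct, so there is no such member. Step 1 then gives $\hat q_{k,I}=\theta$, and \eqref{eq:slack} gives $q_{k,J}=\theta$.

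\textbf{Step 3: contradiction.} Take $j\ne k$. If $J$ contains $j$ and $k$, then $\theta\ge\theta_J\ge q_{k,J}+q_{j,J}$, so $q_{j,J}=0$. The other sets $J\ni j$ have total $\pi$-weight $1-m$ and satisfy $q_{j,J}\le\theta$. By \eqref{eq:kkt} and Step 2,
\[
g'(r_j^*)\le(1-m)\theta<\theta=g'(r_k^*).
\]
Hence $r_j^*>r_k^*$, so some $D$ with $\sigma_D>0$ contains $j$ but not $k$. By \eqref{eq:y}, $\E y_{j,\{j\},\{j,k\}}>0$. Then \eqref{eq:slack} gives $\max_{J\ni j}q_{j,J}=q_{j,\{j,k\}}=0$, which contradicts \eqref{eq:kkt}.\hfill$\square$

\section{Proof of Theorem \ref{th:many}}\label{app:many}
Implied constants depend only on the parameters listed in the theorem. Call $J$ \emph{typical} if $\big||J|-mK\big|\le K^{2/3}$. The atypical sets have total $\rho$-mass $\epsilon_K\to0$. Uniformly over typical sets, $\rho_J=e^{-KH(m)+o(K)}$.

\subsection{Achievability}
\textbf{Parts (i) and (ii).} Let $\tau_k=\gamma_k\ln(1/m)$, so that $\Pr(h_k>\tau_k)=m$. For $\lambda\in[0,1]$, put
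\[
\psi_k=(1-\lambda)m+\lambda\one\{h_k>\tau_k\}.
\]
These variables are independent, with mean $m$ and variance $\lambda^2m(1-m)$. Time-sharing among the $\Tc_J$ gives the static rule
\[
\phi_{k,J}=c(h_k)\prod_{j\in J}\psi_j\prod_{j\notin J}(1-\psi_j).
\]
By independence, $\E\phi_{k,J}=\pi_Jr_k$ with
\[
r_k=\E[\psi_kc(h_k)]=m\,\E c(h_k)+\lambda v_k,
\]
where $v_k=\operatorname{Cov}(\one\{h_k>\tau_k\},c(h_k))$. This covariance is positive and continuous in $\gamma_k$, so $v_k\ge v>0$ on $[\gamma_-,\gamma_+]$. Likewise,
\begin{align*}
\chi_k&=\E[\psi_k^2c(h_k)^2]\prod_{j\ne k}\Big(\frac{\E\psi_j^2}m+\frac{\E(1-\psi_j)^2}{1-m}\Big)\\
&\le\E[c(h_k)^2]\,(1+\lambda^2)^{K-1}.
\end{align*}
Taking $\lambda=0$ in \eqref{eq:oracle} proves (i).

For (ii), take $\lambda^2=(\ln W)/(2K)$. Then $\chi_k/W=O(W^{-1/2})$. Since $W\ge K$, we have $W^{-1/2}\le\lambda\sqrt{2/\ln K}$. For large $K$, therefore,
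\[
r_k-\chi_k/(2W)\ge m\,\E c(h_k)+\lambda v/2 .
\]
The lower bound follows from \eqref{eq:oracle}, because $g'$ is bounded away from zero on bounded intervals.

\textbf{Part (iii).} For large $K$, put
\[
\phi_{k,J}=\begin{cases}(1-\epsilon_K/m)\,c(h_k)\one\{S_\tau=J\},&J\text{ typical},\\ \pi_Jc(h_k),&J\text{ atypical}.\end{cases}
\]
The time fractions sum to at most one, so $\phi(h)\in\Ac^+(h)$. Every class has $\E\phi_{k,J}\ge\pi_J(1-\epsilon_K/m)r_\infty$, and we scale down to equality. Then
\[
\chi_k\le\E[c(h_k)^2]\Big(1+\max_{J\text{ typical}}\pi_J^{-1}\Big)=e^{KH(m)+o(K)}.
\]
If $\beta>H(m)$, this is $o(W)$, and \eqref{eq:oracle} gives the claim.

\subsection{Converse}
Every rate is at most $\E c(h_k)\le c_+:=c(\gamma_+)$. By Lemma~\ref{lem:static} and the continuity of $U$, it suffices to bound $U(r)$ for static rules for $\Cc$ with $\sum_k\chi_k\le c_+KW$.

Let $\mathcal B(h)$ be a family of sets whose $\rho$-mass is at most $\epsilon$ for every $h$. The Cauchy--Schwarz inequality gives
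\begin{align}
\E\sum_{J\in\mathcal B(h)}\sum_{k\in J}\phi_{k,J}&\le\Big(\sum_k\chi_k\Big)^{1/2}\Big(\frac{K\epsilon}m\Big)^{1/2}\notag\\
&\le K\sqrt{c_+W\epsilon/m}.\label{eq:rare}
\end{align}

\textbf{Part (ii).} Put $w_k=g'(m\,\E c(h_k))$, $\bar w=\max_kw_k$ and $\ell=\ln(K^2W)$. Let $\Gc(h)$ consist of the sets $J$ such that
\[
w(J\cap S_s)\le m\,w(S_s)+\bar w\sqrt{\ell|S_s|/2}\quad\text{for all }s\ge0 .
\]
For fixed $h$, the set $S_s$ takes at most $K$ nonempty values. By Hoeffding's inequality and a union bound, the complement of $\Gc(h)$ has $\rho$-mass at most $Ke^{-\ell}=1/(KW)$.

Apply Lemma~\ref{lem:outer} to $\Gc(h)$ and \eqref{eq:rare} to its complement. Since $\int w(S_s)\,dc(s)=\sum_kw_kc(h_k)$, we obtain
\begin{align*}
&\sum_kw_k\big(r_k-m\,\E c(h_k)\big)\\
&\quad\le\bar w\sqrt{\ell/2}\int_0^\infty\E\sqrt{|S_s|}\,dc(s)+\bar w\sqrt{c_+K/m}.
\end{align*}
Here $\E\sqrt{|S_s|}\le\sqrt K\,e^{-s/(2\gamma_+)}$, $c'\le\eta P$ and $\ell\le3\ln W$. The right side is thus $O(\sqrt{K\ln W})$. By concavity, the left side is at least $U(r)-Ku_0$. This proves the upper bound.

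\textbf{Part (iii).} Let $\bar r=\frac1K\sum_kr_k$, so that $U(r)/K\le g(\bar r)$. Since $\E\phi_{k,J}=\pi_Jr_k$, the atypical classes receive total mean service at most $Kc_+\epsilon_K/m=o(K)$. A typical $J$ satisfies
\[
|J\cap S_s|\le\min\{|S_s|,\,mK+K^{2/3}\}.
\]
Lemma~\ref{lem:outer} with unit weights, followed by dominated convergence, gives
\[
\bar r\le\int_0^\infty\min\{e^{-s/\gamma},m\}\,dc(s)+o(1)=r_\infty+o(1),
\]
uniformly in $W$.

Now let $\beta<H(m)$. Choose $0<\delta<\min\{m,1/2\}$ with $\beta+H(\delta)<H(m)$. At most $e^{KH(\delta)}$ sets satisfy $|J\triangle S_\tau|\le\delta K$. The typical ones among them have $\rho$-mass $o(1/W)$, so by \eqref{eq:rare} they receive mean service $o(K)$. For every other typical $J$ and every $s\ge\tau$,
\[
|J\cap S_s|\le|J\cap S_\tau|\le\tfrac12\big(mK+K^{2/3}+|S_\tau|-\delta K\big).
\]
The right side has mean $K(m-\delta/2+o(1))$. Applying Lemma~\ref{lem:outer} to these sets gives
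\[
\limsup_{K\to\infty}\bar r\le mc(\tau)+\int_\tau^\infty\min\{e^{-s/\gamma},m-\delta/2\}\,dc(s).
\]
This is strictly less than $r_\infty$, because $e^{-\tau/\gamma}=m$.\hfill$\square$

\end{document}
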